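# STRONG CONVERGENCE RATES FOR REGRESSION WITH UNKNOWN SMOOTHNESS AND UNKNOWN NOISE MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $R(x)=E(Y|X=x)$ be Lipschitz of order $\alpha\le 1$, and let the noise have a bounded conditional moment of order $t\in(1,2]$. Suppose that small balls of radius $r$ centered in the support of $X$ have probability at least a constant times $r^d$. Put $\gamma=(d/\alpha+t/(t-1))^{-1}$. We construct one estimator of the nearest neighbor type, depending on neither $\alpha$ nor $t$, whose uniform error is almost surely $o(n^{\delta-\gamma})$ for every $\delta>0$. No estimator can replace $n^\delta$ by a preassigned factor $n^{o(1)}$ for all $(\alpha,t)$.

More exactly, an explicit countability criterion divides the Borel sets of pairs $(\alpha,t)$ into two kinds. On a set of the first kind, one estimator attains the optimal rate $(\log n/n)^\gamma$ up to an arbitrarily slowly growing factor. On a set of the second kind, every estimator loses more than any preassigned subpolynomial factor at some fixed distribution. Adding one point can change the kind of a set. For $t=1$, no estimator is uniformly consistent for all Lipschitz $R$.

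## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Write $R(x)=E(Y|X=x)$, let $B$ be the support of $X$, and let $\|\cdot\|_B$ be the supremum norm on $B$. In the terminology of Devroye (1978), *the noise is in $L_t$* when $E(|Y-R(X)|^t\mid X)$ is bounded.

For compact $B$ and continuous $R$, Cheng (1981) proved that a suitable $k$-nearest neighbor estimator $T_n$ is strongly uniformly consistent when the noise is in $L_2$. He asked whether a weaker condition, such as noise in $L_1$, would do. Assuming also that $R$ is Lipschitz, that $E|Y|^{2+d}<\infty$, and that $X$ has a density bounded below on $B$, he obtained the almost sure uniform rate

$$o(n^{(\delta-1)/(2+d)})\quad\text{for every }\delta>0 \tag{1.1}$$

away from the boundary of $B$. His choice of $k$ is tuned to Lipschitz order 1 and noise order 2.

Much is known when these two orders are given. Stone (1982) found the optimal uniform rates in the classical setting. Mukerjee (1993) obtained strong uniform rates for nearest neighbor estimators with infinite variance. Ben-Hamou and Guyader (2023) proved exponential deviation bounds for medians of local averages under a bounded conditional variance. For a given pair of orders, the factor $n^\delta$ can be replaced by a power of $\log n$.

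Two unknown indices can obstruct adaptation. Liu and Gao (2019) showed that a density estimator cannot adapt to both the smoothness and the proportion of arbitrary contamination. Genalti et al. (2024) found obstructions to adapting to unknown moments in bandit problems. On the other hand, Zhao (2026) reports only a polylogarithmic cost of unknown smoothness and moments for a regret criterion.

These are minimax results, in which the unfavorable distribution may change with $n$. A statement such as (1.1) concerns one fixed distribution, and the two viewpoints can lead to different answers (Brown, Low and Zhao (1997)). We know of no earlier characterization of joint adaptation for fixed distributions.

This note determines how far (1.1) can be improved when neither order is given. Under a standard condition on the distribution of $X$, a rate of the form (1.1), with the best exponent, holds for one estimator and all orders $\alpha\le1$, $1<t\le2$. In this generality the factor $n^\delta$ cannot be replaced by a power of $\log n$, or by any other fixed sequence $n^{o(1)}$. The main result, Theorem 2, identifies exactly the Borel families of orders for which such a replacement is possible. Theorem 1 answers Cheng's question about $t=1$ in the negative, for every estimator.

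## 2. Results

An *estimator* is any sequence of functions $R_n(x)$ of $x$ and the first $n$ observations, measurable in the observations for each $x$. Our lower bounds use only finitely many points $x$ for each $n$, so they hold for inner probability if the supremum is not measurable. The open ball with center $x$ and radius $r$ is $S^x(r)$, and $c_d$ is the volume of the unit ball. The letter $c$ stands for constants that may depend on the distribution. We write "w.p.1" for "with probability 1".

We begin with consistency.

**THEOREM 1.** *Let $X$ be uniform on $B=[0,1]^d$. Suppose that $\|R_n-R\|_B\to0$ in probability whenever $Y$ is bounded and $R$ is Lipschitz of order 1. Then there is a distribution with $R\equiv0$ and noise in $L_1$ for which*

$$\limsup_{n\to\infty}\|R_n-R\|_B\ge 1/2\quad\text{w.p.1.}$$

Thus no choice of $k$, of weights or of truncation, even one based on the data, extends Cheng's consistency theorem to $t=1$.

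For $\theta=(\alpha,t)\in(0,1]\times(1,2]$, let $\mathcal P(\theta)$ be the class of distributions satisfying the following assumption. None of its constants is known to the estimator, and neither is $B$.

**Assumption 1**

(i) $B$ is compact, and for some $\mu>0$ we have $P(X\in S^x(r))\ge\min(1,\mu r^d)$ for all $x\in B$ and $r>0$.

(ii) $|R(x)-R(y)|\le c\|x-y\|^\alpha$ on $B$.

(iii) The noise is in $L_t$.

Part (i) holds, for example, if $B$ is a convex body on which $X$ has a density bounded away from zero. It allows us to work up to the boundary of $B$. Define

$$\gamma(\theta)=\Big(\frac d\alpha+\frac t{t-1}\Big)^{-1}.$$

This is strictly increasing in both orders, and $\gamma(1,2)=1/(2+d)$. The following bound, which is of a familiar kind, is our benchmark.

**PROPOSITION 1.** *For every $\theta$ and every estimator there is a distribution in $\mathcal P(\theta)$ for which*

$$\limsup_{n\to\infty}\,(n/\log n)^{\gamma(\theta)}\|R_n-R\|_B>0\quad\text{w.p.1.}$$

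Suppose now that $\theta$ is known only to lie in a set $\Theta\subset(0,1]\times(1,2]$. Call $\alpha$ a *surplus value* of the smoothness if there are pairs $(\alpha,t)$ and $(\alpha',t')$ in $\Theta$ with

$$\alpha'<\alpha\quad\text{and}\quad\gamma(\alpha',t')\ge\gamma(\alpha,t).$$

In words, another member of $\Theta$ permits at least the same rate with less smoothness. Surplus values $t$ of the noise order are defined in the same way, with $t'<t$ in place of $\alpha'<\alpha$.

**Condition 1.** The smoothness and the noise order each have at most countably many surplus values.

Our main result is the following dichotomy.

**THEOREM 2.** *Let $\Theta$ be a nonempty Borel subset of $(0,1]\times(1,2]$.*

(i) *Suppose that Condition 1 holds, and let $\beta_n\to\infty$ be any positive sequence. There is an estimator such that, for every $\theta\in\Theta$ and every distribution in $\mathcal P(\theta)$,*

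$$\|R_n-R\|_B=o\big(\beta_n(\log n/n)^{\gamma(\theta)}\big)\quad\text{w.p.1.}\tag{2.1}$$

(ii) *Suppose that Condition 1 fails, and let $\ell_n=n^{o(1)}$ be any positive sequence. For every estimator there are $\theta\in\Theta$ and a distribution in $\mathcal P(\theta)$, with $X$ uniform on $[0,1]^d$, such that*

$$\limsup_{n\to\infty}P\{\|R_n-R\|_B>K\ell_n n^{-\gamma(\theta)}\}\ge 1/2\quad\text{for every }K.\tag{2.2}$$

The estimator in (i) is a median of nearest neighbor estimators, with the number of neighbors chosen from the data. For the full family of orders we obtain

**COROLLARY 1.** *There is one estimator such that, for every $\theta\in(0,1]\times(1,2]$ and every distribution in $\mathcal P(\theta)$,*

$$\|R_n-R\|_B=o(n^{\delta-\gamma(\theta)})\quad\text{for every }\delta>0,\ \text{w.p.1.}$$

*However, for every estimator and every $\ell_n=n^{o(1)}$, each Borel set of pairs with positive area contains a $\theta$ such that (2.2) holds for some distribution in $\mathcal P(\theta)$.*

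At $\theta=(1,2)$ the first assertion gives the rate (1.1), with no condition on $E|Y|^{2+d}$. The second applies to arbitrarily small neighborhoods of that pair. The choice $\ell_n=\exp\sqrt{\log n}$ excludes all powers of $\log n$, even powers depending on the distribution.

Call $\Theta$ a *chain* if it is totally ordered coordinatewise, so that the classes $\mathcal P(\theta)$ are nested.

**COROLLARY 2.** *The rate (2.1) is attainable on every countable set, on every chain, and on $\{\alpha=1\}\cup\{t=2\}$. Conclusion* (ii) *of Theorem 2 holds for*

$$\Theta=\{(\alpha,1+\alpha):0<\alpha\le1\}\cup\{(1,3/2)\}.$$

By the third example, either one of Cheng's two orders may be lowered by an unknown amount, and the estimator need not be told which. By the last, adding a single class to a nested family can destroy adaptation up to every preassigned subpolynomial factor. We do not determine when the factor $\beta_n$ in (2.1) can be replaced by a constant.

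## 3. Proofs

We use the coordinates

$$u=d/\alpha\ge d,\qquad v=t/(t-1)\ge2,\qquad w=u+v=1/\gamma,$$

and write $\theta=(u,v)$. Smaller coordinates mean stronger assumptions. A value $u$ is surplus if there are $(u,v),(u',v')\in\Theta$ with $u'>u$ and $w'\le w$, and similarly for $v$.

The upper bound combines three known devices: medians of local averages, as in Ben-Hamou and Guyader (2023); the eventual elimination of false hypotheses from a countable list, as in Cover (1973) and Dembo and Peres (1994); and the comparison rule of Lepski (1990). Lemma 3 is what makes elimination work for an uncountable family.

Form $m=\lceil4(d+3)\log n\rceil$ disjoint blocks of $N=\lfloor n/m\rfloor$ observations. Let $z(x)$ be a nearest point to $x$ in the lattice $n^{-1}\mathbb Z^d$. For $1\le k\le N$, average in each block the responses of the $k$ nearest neighbors of $z(x)$, breaking ties by index. Let $M_{n,k}(x)$ be the median of these $m$ averages.

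**LEMMA 1.** *For each distribution in $\mathcal P(u,v)$ there is a constant $c$ such that w.p.1, for all large $n$ and all $k\le N$,*

$$\|M_{n,k}-R\|_B\le c\{(k/N)^{1/u}+k^{-1/v}\}.$$

PROOF. Fix $k$, a block, and a lattice point $z=z(y)$ with $y\in B$. Put $r=(20k/(\mu N))^{1/d}$. Either $S^y(r)$ has probability one, or the number of points of the block in it is binomial with mean at least $20k$. By Chebyshev's inequality it contains $k$ points, except with probability $20/361<1/16$. In that case the $k$ nearest neighbors of $z$ are within $r+2\sqrt d/n$ of every $x\in B$ with $z(x)=z$. Their regression values then differ from $R(x)$ by at most $c(k/N)^{1/u}$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_i|^t\le2\sum E|\xi_i|^t$ for independent centered variables and $1\le t\le2$. Apply it conditionally on the $X_i$. By Markov's inequality, the average of the $k$ noise terms is at most $ck^{-1/v}$ in absolute value, except with probability $1/16$.

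Each block therefore fails with probability at most $1/8$. By Hoeffding's inequality, half or more of the blocks fail with probability at most $e^{-m/4}\le n^{-d-3}$. There are $O(n^{d+1})$ pairs $(z,k)$, so the Borel–Cantelli lemma applies. □

Next we estimate the constants in Assumption 1. With $t=v/(v-1)$, put

$$H(u)=\sup_{x\ne y\in B}\frac{|R(x)-R(y)|}{\min(1,\|x-y\|)^{d/u}},\qquad D(v)=\operatorname{ess\,sup}E\{(1+|Y|)^t\mid X\}.$$

A distribution belonging to one of our classes lies in $\mathcal P(u,v)$ exactly when both quantities are finite. Let $W_n=M_{n,\lceil\sqrt N\rceil}$ and define

$$H_n(u)=\max_{i,j\le n,\ X_i\ne X_j}\frac{(|W_n(X_i)-W_n(X_j)|-1/\log n)_+}{\min(1,\|X_i-X_j\|)^{d/u}},$$

$$D_n(v)=\max_Q\frac{n^{-1}\sum_{i\le n}\min(1+|Y_i|,\log n)^t\,I[X_i\in Q]}{n^{-1}\sum_{i\le n}I[X_i\in Q]+n^{-1/4}}.$$

Here $Q$ ranges over the half-open dyadic cubes with side between $1/n$ and 1. Empty maxima and suprema are zero. For $n\ge3$, both statistics are nonincreasing in their arguments.

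**LEMMA 2.** *Suppose that the distribution belongs to some $\mathcal P(\theta)$. For each fixed $u\ge d$ and $v\ge2$, w.p.1,*

$$H_n(u)\to H(u),\qquad D_n(v)\to D(v),$$

*whether the limits are finite or infinite.*

PROOF. By Lemma 1, eventually $\|W_n-R\|_B\le1/(2\log n)$, and then $H_n(u)\le H(u)$. The sample is dense in $B$ w.p.1 and $R$ is continuous. Considering fixed pairs $i,j$ therefore gives $\liminf H_n(u)\ge H(u)$.

Only $O(n^d)$ of the cubes meet $B$, and the summands in $D_n(v)$ are at most $(\log n)^2$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually all the sample averages in $D_n(v)$ are within $n^{-1/3}$ of their expectations. Since $D(v)\ge1$, each ratio is then, for large $n$, at most

$$\frac{D(v)P(X\in Q)+n^{-1/3}}{P(X\in Q)+n^{-1/3}}\le D(v).$$

For a fixed cube of positive probability, the ratio tends to $E\{(1+|Y|)^t\mid X\in Q\}$ by monotone convergence. The supremum of these limits over dyadic cubes is $D(v)$, by the martingale convergence theorem. □

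For a subset $\Gamma_s$ of $\Theta$, let $\Gamma_s(w)$ consist of its points whose coordinate sum is at most $w$. When this set is nonempty, let $u_s(w)$ and $v_s(w)$ be the suprema of its first and second coordinates.

**LEMMA 3.** *Under Condition 1, $\Theta$ has a finite or countable partition $\Gamma_1,\Gamma_2,\dots$ with the following properties.*

(a) *$u_s(w)+v_s(w)\le w$ whenever $\Gamma_s(w)$ is nonempty.*

(b) *Fix $s$ and $(u^*,v^*)\in\Theta$, and put $w^*=u^*+v^*$. As $w$ ranges over $[w^*,\infty)$, the function $u_s(w)$ takes at most one value below $u^*$, and $v_s(w)$ takes at most one value below $v^*$.*

PROOF. Label each point of $\Theta$ by retaining its surplus coordinates and replacing its other coordinates by a blank. There are countably many labels. Let the $\Gamma_s$ be the sets of points with a common label. By the definition of a surplus value,

$$(u,v),(u',v')\in\Theta,\quad u\text{ not surplus},\quad w'\le w\quad\Longrightarrow\quad u'\le u,\tag{3.1}$$

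and likewise for $v$.

If a label retains a coordinate, that coordinate is constant on $\Gamma_s$, so $\Gamma_s$ is a chain. If both entries are blank, $\Gamma_s$ is a chain by (3.1). For two points of a chain we have $u+v'\le\max(w,w')$. Taking suprema proves (a).

For (b) it is enough to treat $u_s$. The assertion is clear if $u$ is constant on $\Gamma_s$. Otherwise no first coordinate in $\Gamma_s$ is surplus. By (3.1), each point of $\Gamma_s$ with coordinate sum at least $w^*$ then has first coordinate at least $u^*$. Hence, if $w\ge w^*$ and $u_s(w)<u^*$, the set $\Gamma_s(w)$ consists exactly of the points of $\Gamma_s$ with sum less than $w^*$. That set does not depend on $w$. □

PROOF OF THEOREM 2(i). Put $w_i=(\log_2N)/i$. Consider the finitely many integers $i\ge1$ for which some $\Gamma_s(w_i)$ is nonempty. If $n$ is so small that there are none, set $R_n=0$. For each such $i$, let $s(i)$ be the smallest minimizer of

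$$s+H_n(u_s(w_i))+D_n(v_s(w_i))\tag{3.2}$$

among the $s$ with $\Gamma_s(w_i)\ne\emptyset$. A minimizer exists because (3.2) is finite and at least $s$. Set

$$\hat u_i=u_{s(i)}(w_i),\qquad \hat v_i=v_{s(i)}(w_i),\qquad k_i=\lceil2^{i\hat v_i}\rceil.$$

Since $N=2^{iw_i}$, Lemma 3(a) gives $k_i\le N$ and

$$k_i^{-1}\le2^{-i\hat v_i},\qquad k_i/N\le2\cdot2^{-i\hat u_i}.\tag{3.3}$$

Define $R_n(x)=M_{n,k_i}(x)$, where $i$ is the largest index such that

$$|M_{n,k_i}(x)-M_{n,k_l}(x)|\le\beta_n^{1/2}2^{-l}\quad\text{for all }l\le i.\tag{3.4}$$

Fix $\theta^*=(u^*,v^*)\in\Gamma_{s^*}$ and a distribution in $\mathcal P(\theta^*)$. Let $i^*=\lfloor(\log_2N)/w^*\rfloor$. The statements that follow hold w.p.1 for all large $n$, simultaneously for $1\le i\le i^*$.

We have $w_i\ge w^*$, so $\theta^*\in\Gamma_{s^*}(w_i)$. By monotonicity and Lemma 2, the value of (3.2) at $s^*$ is at most

$$K=s^*+H(u^*)+D(v^*)+1.$$

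Consequently $s(i)$, $H_n(\hat u_i)$ and $D_n(\hat v_i)$ are all at most $K$.

By Lemma 3(b), the nonrandom set

$$U=\{u_s(w):s\le K,\ w\ge w^*,\ u_s(w)<u^*\}$$

is finite. If $u\in U$ and $H(u)=\infty$, Lemma 2 shows that eventually $H_n(u)>K$, so $\hat u_i\ne u$. Let $u^\circ$ be the smallest member of $U\cup\{u^*\}$ at which $H$ is finite. Then $\hat u_i\ge u^\circ$. In the same way, $\hat v_i\ge v^\circ$ for a nonrandom $v^\circ$ with $D(v^\circ)<\infty$.

The distribution belongs to $\mathcal P(u^\circ,v^\circ)$. Lemma 1 for this one pair, together with (3.3), gives

$$\|M_{n,k_i}-R\|_B\le c2^{-i},\qquad 1\le i\le i^*.$$

As soon as $\beta_n^{1/2}\ge2c$, the index $i^*$ satisfies (3.4) at every $x\in B$. The selected index is then at least $i^*$, and (3.4) with $l=i^*$ yields

$$\|R_n-R\|_B\le(\beta_n^{1/2}+c)2^{-i^*}\le2(\beta_n^{1/2}+c)N^{-1/w^*}.$$

Since $N$ is of order $n/\log n$, this proves (2.1). The argument has not used that $\Theta$ is Borel. □

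We turn to the lower bounds. Hiding a change of mean in a rare large value goes back to Bahadur and Savage (1956); see Devroye et al. (2016) for moments of order below two. Combining infinitely many perturbations in one distribution is the usual route to individual lower bounds, as in Antos, Györfi and Kohler (2000). In Theorem 2(ii) the parameter $\theta$ must be constructed along with the distribution.

Let $X$ be uniform on $[0,1]^d$. A *hump* with center $x$, radius $h$, height $a\in(0,1]$ and frequency $q\in(0,1]$ is based on the function

$$\varphi(y)=a(1-\|y-x\|/h)_+.$$

It specifies the response for $X\in S^x(h)$ in one of two ways:

$$\textit{true hump: }\ Y=\varphi(X);\qquad\textit{false hump: }\ Y=\varphi(X)(1-\xi/q).$$

Here $\xi$ is independent of $X$ and is Bernoulli with mean $q$. The regression function is $\varphi$ on a true hump and zero on a false one. We consider distributions made of countably many humps on disjoint balls inside the cube, with $Y=0$ elsewhere.

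**LEMMA 4.** *Every such distribution has noise in $L_1$. Moreover, for $u\ge d$ and $v\ge2$:*

(a) *If every true hump has $h^d\ge a^u$, then $R$ is Lipschitz of order $d/u$.*

(b) *If every false hump has $q\ge a^v$, then the noise is in $L_{v/(v-1)}$.*

(c) *Changing one hump from true to false changes the law of $n$ observations by at most $c_dnh^dq$ in total variation.*

PROOF. On a false hump,

$$E(|Y|^t\mid X)\le a^t(1+q^{1-t}).$$

This is at most 2 if $t=1$, and also if $t=v/(v-1)$ and $q\ge a^v$. The noise vanishes elsewhere. This proves the first assertion and (b).

With $\alpha=d/u$, each true hump in (a) satisfies

$$|\varphi(y)-\varphi(y')|\le a\min(1,\|y-y'\|/h)\le ah^{-\alpha}\|y-y'\|^\alpha\le\|y-y'\|^\alpha.$$

Since $R$ is the supremum of these functions and zero, (a) follows. For (c), the two samples can be coupled to agree unless some observation falls in the ball and has $\xi=1$. □

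All our constructions proceed in stages. Fix disjoint open balls $O_1,O_2,\dots$ in the cube, with centers $x_1,x_2,\dots$. Start with $Y=0$ and $n_0=1$. At stage $j$ we choose $n_j>n_{j-1}$ and place finitely many humps in $O_j$, subject to

$$\text{total volume of the new humps}\le2^{-j}/n_{j-1}.\tag{3.5}$$

Let $P_j$ be the distribution after stage $j$, and let $P$ be the distribution with all the humps. The probability that one of $n_j$ observations falls in a hump placed after stage $j$ is at most $\sum_{i>j}2^{-i}$. Hence

$$|P(A)-P_j(A)|\le2^{-j}\tag{3.6}$$

for every event $A$ determined by the first $n_j$ observations.

PROOF OF THEOREM 1. At stage $j$, provisionally place a true hump of height 1 at $x_j$, small enough to lie in $O_j$ and satisfy (3.5). The resulting distribution has bounded $Y$, Lipschitz $R$, and $R(x_j)=1$. Choose $n_j$ so that under it the event $A_j=\{R_{n_j}(x_j)\ge1/2\}$ has probability at least $1-1/j$. Now make the hump false, with $q=1/(jn_j)$.

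By Lemma 4(c) and (3.6), $P(A_j)\ge1-2/j-2^{-j}\to1$. Thus infinitely many $A_j$ occur w.p.1. All the humps of $P$ are false, so $R\equiv0$, and the noise is in $L_1$. □

The next lemma extracts what we need from the failure of Condition 1.

**LEMMA 5.** *Suppose that $\Theta$ is Borel and has uncountably many surplus values of $v$. Then there are $\theta_0=(u_0,v_0)\in\Theta$, a nonempty complete metric space $Z$, and a continuous map*

$$f:Z\to\{(u,v)\in\Theta:\ v<v_0,\ u+v\ge w_0\},\qquad w_0=u_0+v_0,$$

*whose second coordinate is nonconstant on every nonempty open subset of $Z$. The same holds with the roles of $u$ and $v$ exchanged.*

PROOF. Let $g(w)$ be the supremum of $v'$ over points of $\Theta$ with $w'\le w$. This function is finite and nondecreasing, so it has countably many jumps. Form a countable set $C\subset\Theta$ as follows. Take a countable dense subset of $\Theta$. For each jump point $w$, add a sequence of points with $w'\le w$ and $v'\to g(w)$.

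Let $v$ be surplus. Then some $(u,v)\in\Theta$ has $v<g(w)$, where $w=u+v$. We claim that $C$ contains a point with $v'>v$ and $w'\le w$. If $w$ is a jump point, this holds by construction. Otherwise $v<g(w-)$, so $\Theta$ has a point with $v'>v$ and $w'<w$, and by density so does $C$.

Since $C$ is countable, one $\theta_0\in C$ serves uncountably many $v$. The Borel set $\{(u,v)\in\Theta:v<v_0,\ u+v\ge w_0\}$ therefore has uncountably many second coordinates.

Every Borel set in the plane is a continuous image of a complete separable metric space (Kechris (1995, Theorem 13.7)). Write our set as $f(Z_0)$ in this way. Remove from $Z_0$ every open set on which the second coordinate of $f$ has countable range. By separability, the union of these sets also has countable range. The remainder $Z$ is closed and nonempty. If an open set $G$ meets $Z$, the range on $G$ is uncountable, and hence so is the range on $G\cap Z$. □

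PROOF OF THEOREM 2(ii). Suppose first that there are uncountably many surplus values of $v$, and take $\theta_0$, $Z$ and $f$ from Lemma 5. Along with the humps we construct nonempty open sets $Z=J_0\supset J_1\supset\cdots$, in the manner of the perfect set game (Kechris (1995, Section 21)). The estimator's behavior decides which set comes next.

*Stage $j$.* Choose $z',z''\in J_{j-1}$ whose images $(u',v')$ and $(u'',v'')$ satisfy $v'<v''$. Put

$$\eta=\min\{1/2,(v''-v')/4\},\qquad \bar u_j=u'-\eta,\qquad\bar v_j=v''-\eta,\qquad b_j=u'+v'+\eta.$$

Then $\bar u_j$ and $\bar v_j$ are positive, and

$$w_0<b_j<\bar u_j+\bar v_j,\qquad \bar v_j<v_0.\tag{3.7}$$

We place one hump at $x_j$, with

$$a_j=(jn_j)^{-1/(\bar u_j+\bar v_j)},\qquad h_j^d=a_j^{\bar u_j},\qquad q_j=a_j^{\bar v_j}.$$

Take $n_j$ so large that the hump lies in $O_j$, that (3.5) holds, and that

$$a_j/2\ge j\,\ell_{n_j}n_j^{-1/b_j}.\tag{3.8}$$

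This is possible by (3.7), because $\ell_n=n^{o(1)}$.

Consider the probability of $\{R_{n_j}(x_j)<a_j/2\}$ when the new hump is true. There are two cases.

- If it is at least $1/2$, make the hump true. Let $J_j$ be an open neighborhood of $z'$ on which the coordinates of $f$ satisfy $u>\bar u_j$ and $u+v<b_j$.
- Otherwise make the hump false. Let $J_j$ be an open neighborhood of $z''$ on which $v>\bar v_j$.

In both cases take $J_j$ with diameter at most $1/j$ and with closure inside $J_{j-1}$.

We have $R(x_j)=a_j$ in the first case and $R(x_j)=0$ in the second. Since $n_jh_j^dq_j=1/j$, Lemma 4(c), (3.6) and (3.8) show that in either case the final distribution satisfies

$$P\{|R_{n_j}(x_j)-R(x_j)|\ge j\,\ell_{n_j}n_j^{-1/b_j}\}\ge\frac12-\frac{c_d}j-2^{-j}.\tag{3.9}$$

*Choice of $\theta$.* By (3.9), it remains to find $\theta=(u,v)\in\Theta$ such that $P\in\mathcal P(\theta)$ and $u+v\le b_j$ for infinitely many $j$.

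Suppose that infinitely many humps are true. By completeness the sets $J_j$ have a common point $z$. Take $\theta=f(z)\in\Theta$. We have $u>\bar u_j$ at every true stage and $v>\bar v_j$ at every false stage, so Lemma 4 gives $P\in\mathcal P(\theta)$. Also $u+v<b_j$ at every true stage.

Suppose instead that only finitely many humps are true. Then $R$ is Lipschitz of order 1. Since $\bar v_j<v_0$ for all $j$, Lemma 4(b) gives $P\in\mathcal P(\theta_0)$. By (3.7), $w_0<b_j$ for all $j$, so we may take $\theta=\theta_0$.

*The other coordinate.* If there are uncountably many surplus values of $u$, use the other form of Lemma 5. At stage $j$ choose $z',z''$ with $u'<u''$, and put

$$\eta=\min\{1/2,(u''-u')/4\},\qquad\bar u_j=u''-\eta,\qquad\bar v_j=v'-\eta,\qquad b_j=u'+v'+\eta.$$

Again $w_0<b_j<\bar u_j+\bar v_j$, and now $\bar u_j<u_0$. Choose the hump and its type as before, so that (3.9) holds. After a false hump, take $J_j$ around $z'$ with $v>\bar v_j$ and $u+v<b_j$. After a true hump, take $J_j$ around $z''$ with $u>\bar u_j$.

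If infinitely many humps are false, the image of the common point of the $J_j$ serves as $\theta$. Otherwise $Y$ is bounded, Lemma 4(a) gives $P\in\mathcal P(\theta_0)$, and $\theta_0$ serves. □

PROOF OF COROLLARY 1. Apply Theorem 2(i) to the set of rational pairs $(\alpha,t)$, with $\beta_n=\log(n+1)$. Given $\theta$ and $\delta$, there is a rational pair $\theta'$ with $\mathcal P(\theta)\subset\mathcal P(\theta')$ and $\gamma(\theta')>\gamma(\theta)-\delta$. This proves the first assertion.

A Borel set of positive area also has positive area in the coordinates $(u,v)$. By Fubini's theorem it has uncountably many points on some line $u+v=w$. All but at most one of these have a surplus value of $v$, so Theorem 2(ii) applies. □

PROOF OF COROLLARY 2. A countable set satisfies Condition 1. A chain has no surplus values, because $\gamma$ is strictly increasing in each order. Recall that Theorem 2(i) needs no measurability of $\Theta$.

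In $\{\alpha=1\}\cup\{t=2\}$, the relations $\alpha'<\alpha$ and $\gamma(\alpha',t')\ge\gamma(\alpha,t)$ force $t<t'\le2$, and hence $\alpha=1$. Similarly, the only possible surplus value of $t$ is 2.

In the last example, $\gamma(1/2,3/2)<\gamma(1,3/2)$. By continuity, $\gamma(t-1,t)<\gamma(1,3/2)$ for all $t$ in an interval to the right of $3/2$. Every such $t$ is surplus. □

PROOF OF PROPOSITION 1. Let $\theta=(u,v)$ and $\varepsilon=u/(16c_dw)$. At stage $j$, for a large $n$ to be chosen, put

$$a=(\varepsilon\log n/n)^{1/w},\qquad h^d=a^u,\qquad q=a^v,\qquad L=\lceil h^{-d/2}\rceil.$$

For large $n$, we can place $L$ disjoint humps with these parameters in $O_j$ so that (3.5) holds. Choose their types by independent fair coins.

Condition on $X_1,\dots,X_n$. Let $\nu_l$ be the number of these points in hump $l$, and let $\bar\nu$ be the average of the $\nu_l$. The humps are now independent experiments. If hump $l$ is false, it produces the same data as a true one with probability $(1-q)^{\nu_l}$. The best probability of guessing all the types is therefore

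$$\prod_{l=1}^L\Big(1-\tfrac12(1-q)^{\nu_l}\Big)\le\exp\Big\{-\tfrac12L(1-q)^{\bar\nu}\Big\},$$

where the inequality uses convexity. By Chebyshev's inequality, $\bar\nu\le2c_dnh^d$ with probability tending to 1. On that event, for $q\le1/2$,

$$L(1-q)^{\bar\nu}\ge a^{-u/2}e^{-4c_dna^w}=\Big(\frac n{\varepsilon\log n}\Big)^{u/(2w)}n^{-u/(4w)}\to\infty.$$

An estimator with error below $a/2$ at all $L$ centers determines all the types. Hence we may choose $n=n_j$, and a nonrandom assignment of types, so that the error at some center is at least $a/2$ with $P_j$-probability at least $1-1/j$.

The final distribution lies in $\mathcal P(\theta)$ by Lemma 4. By (3.6), the $P$-probabilities of these error events tend to 1, so infinitely many of them occur w.p.1. The upper limit in the proposition is thus at least $\varepsilon^{1/w}/2$. □
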